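# Conflict-Aware B-Matching Is Hard to Approximate: A Short Proof from the PCP Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conflict-aware weighted bipartite B-matching (CA-WBM) models assignment problems in which a user should not receive too many similar items. Chen et al. showed that, unless P = NP, no polynomial-time algorithm approximates it within $n^{1-\epsilon}$ for any fixed $\epsilon>0$. Their reduction leaves the difficulty inside the corresponding theorem for independent set, due to Håstad and Zuckerman.

In this paper, we prove the same statement from the basic PCP theorem alone. We first give a test with $4^k$ possible answers and soundness error $2^{1-k(k-1)}$, analysed by Parseval's identity and a collision count. We then derandomise its repetition with a disperser, analysed by counting paths in a tree. The proof needs neither Raz's parallel repetition theorem, nor expander graphs, nor additive combinatorics.

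**CCS Concepts:** Theory of computation → Problems, reductions and completeness; Pseudorandomness and derandomization

**Keywords:** Bipartite Matchings, Hardness of Approximation, Intersecting Families, Dispersers

## 1. INTRODUCTION

A weighted bipartite B-matching assigns items to users, subject to a degree limit at each vertex. In a recommender system, for example, it can select the ten best films for every viewer. It cannot prevent those films from being nearly identical. CA-WBM [7] addresses this by marking pairs of items as conflicting and limiting how many such pairs each user receives.

This expressiveness is costly. The lead result of Chen, Chester, Srinivasan, Wu and Thomo [6, Theorem 3] is that CA-WBM on $n$ vertices has no polynomial-time $n^{1-\epsilon}$-approximation unless P = NP. They observe that a single user who tolerates no conflicts must receive an independent set, and then cite the hardness of that problem.

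Almost all of the work lies behind this citation. Håstad [13] obtains the factor $n^{1-\epsilon}$ assuming NP ≠ ZPP, and weakening the assumption to P ≠ NP takes Zuckerman's derandomisation [25]. The table contrasts the simplest complete route that we know with ours. Both begin at the PCP theorem.

| Step | Established route | This paper |
|---|---|---|
| Reduce the error | Raz's theorem [19] | A weak collision bound after Feige and Kilian [12] (Lemma 1) |
| Test with few answers | The graph test [21], as analysed in [16] | One inequality for intersecting families (Lemma 2) |
| Derandomise | Expander walks and a condenser [25] based on the finite-field incidence theorem [5] | Trevisan's sampler [23] and a count of prefixes (Lemmas 3–5) |

Everything in the last column is proved below. Specifically, this paper contributes:

- a short analysis of a test with few answers and small error (Section 3);
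- an elementary construction of the disperser that the reduction needs (Section 4); and
- a resulting proof of [6, Theorem 3] at full strength, whose only imported theorem is the PCP theorem (Section 5).

## 2. DEFINITIONS AND PRELIMINARIES

Logarithms have base 2, and $[s]=\{1,\dots,s\}$. The *density* of a subset is the fraction of the ground set that it occupies. Implied constants, and the meaning of "large", may depend on any parameter declared fixed.

### 2.1 Conflict-aware matchings

> **Conflict-Aware Weighted Bipartite B-Matching (CA-WBM)** [7]
> The input is a bipartite graph $((U,V),E)$ with positive edge weights, degree limits $B:U\cup V\to\mathbb N$, thresholds $\tau:U\to\mathbb N$, and a set $C$ of unordered pairs from $V$. Choose edges of maximum total weight so that each vertex $v$ meets at most $B(v)$ of them, and the items matched to each $u\in U$ include at most $\tau(u)$ pairs from $C$.

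We write $n=|U\cup V|$. A $\kappa$-*approximation* runs in polynomial time and returns a feasible solution with at least $1/\kappa$ of the optimal weight.

### 2.2 The PCP theorem

Call a CNF formula *regular* if each clause has three distinct variables and each variable occurs in exactly five clauses. Call it $\gamma$-*far* if every assignment violates at least a $\gamma$ fraction of its clauses.

**THEOREM 1 (PCP THEOREM [2, 3], IN THE FORM OF FEIGE [10]).** *For some constant $\gamma>0$, it is NP-hard to distinguish satisfiable regular formulas from $\gamma$-far ones.*

From now on $\gamma$ is this constant and $\varphi$ is a regular formula.

## 3. A TEST WITH FEW ANSWERS

In this section, we turn $\varphi$ into a family of tests. We first show that local assignments to a $\gamma$-far formula rarely agree (Section 3.1). We then extract such assignments from intersecting families (Section 3.2) and combine the two facts (Section 3.3).

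### 3.1 Arrays and Probes

Fix integers $r$ and $s$. An *array* $w$ is an $r\times s$ matrix of clauses of $\varphi$. A *label* of $w$ selects one of the seven satisfying assignments for each entry, with no consistency required between entries. The set $\Sigma_w$ of labels thus has constant size $7^{rs}$.

Draw $w$ uniformly. Independently in each row $j$, draw a uniform column $i_j$ and a uniform variable $x_j$ of the clause $w_{j,i_j}$. The list $\pi=((i_1,x_1),\dots,(i_r,x_r))$ is a *probe*. For $\sigma\in\Sigma_w$, let $\pi(\sigma)\in\{0,1\}^r$ list the values that $\sigma$ gives to $x_j$ in entry $(j,i_j)$. By regularity, $\pi$ is uniform, and given $\pi$ the array $w$ is uniform on a set whose size does not depend on $\pi$.

A *strategy* assigns to each array $w$ a probability distribution $\nu_w$ on $\Sigma_w$. Given a strategy, draw $(w,\pi)$ as above, draw $\sigma\sim\nu_w$, and call $a=\pi(\sigma)$ the *reply*. The next lemma adapts an argument of Feige and Kilian [12].

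**LEMMA 1.** *For every $\delta>0$ there are $r,s$ such that, for every $\gamma$-far $\varphi$ and every strategy, two replies drawn independently for the same random probe are equal with probability at most $\delta$.*

PROOF. Define
$$\Phi_j=\mathbb E\sum_{b\in\{0,1\}^j}\Pr[a_{\le j}=b\mid \pi_{\le j}]^2 .$$
Then $\Phi_0=1$, and $\Phi_r$ is the probability to be bounded. We show that
$$\Phi_j\le(1-\gamma/3)\,\Phi_{j-1}+2^j/\sqrt s. \tag{1}$$
This gives $\Phi_r\le(1-\gamma/3)^r+2^{r+1}/\sqrt s$, so it suffices to choose first $r$ and then $s$ large.

Condition throughout on $\pi_{<j}$, which leaves the entries of row $j$ independent and uniform. Fix $b\in\{0,1\}^{j-1}$. Let $\mathcal E$ be the event $a_{<j}=b$, and let $p=\Pr[\mathcal E]$. Write $(i,x)=(i_j,x_j)$ and $c=w_{j,i}$.

Put $q(i,c)=\Pr[\mathcal E\mid i,c]$. The $s$ variables $q(l,w_{j,l})-p$, for $l\in[s]$, are orthogonal projections of $\mathbf 1_{\mathcal E}-p$, and they are mutually orthogonal by independence. Their squared norms therefore sum to at most 1, so $\mathbb E|q-p|\le 1/\sqrt s$.

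For $\beta\in\{0,1\}$, put $p_\beta(i,x)=\Pr[\mathcal E,\ a_j=\beta\mid i,x]$, and let $\theta_i(x)$ be a value of $\beta$ maximising it. Each $\theta_i$ is an assignment, so it violates $c$ with probability at least $\gamma$. When it does, it differs from $\sigma$ on at least one of the three variables in entry $(j,i)$. Hence
$$\mathbb E\max(p_0,p_1)=\Pr[\mathcal E,\ a_j=\theta_i(x)]\le\mathbb E\Big[q\cdot\big(1-\tfrac13\mathbf 1_{\theta_i\text{ violates }c}\big)\Big]\le\Big(1-\frac\gamma3\Big)p+\frac1{\sqrt s}.$$
Since $p_0+p_1=\mathbb E[q\mid i,x]$, we obtain
$$\mathbb E[p_0^2+p_1^2]\le\mathbb E[(p_0+p_1)\max(p_0,p_1)]\le p\,\mathbb E\max(p_0,p_1)+\frac1{\sqrt s}\le\Big(1-\frac\gamma3\Big)p^2+\frac2{\sqrt s}.$$
Summing over $b$ and averaging over $\pi_{<j}$ gives (1). □

### 3.2 Intersecting Families

A family of sets is *intersecting* if any two members, equal or not, have a common element. The next lemma replaces such a family by one random element. The point is that the same distribution works for every subset $P$.

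**LEMMA 2.** *Let $\mathcal F$ be an intersecting family of subsets of a finite nonempty set $\Sigma$. There is a probability distribution $\nu$ on $\Sigma$ such that, for every $P\subseteq\Sigma$ and uniformly random $g:\Sigma\to\{\pm1\}$,*
$$\Pr_g\big[P\cap g^{-1}(b)\in\mathcal F\text{ for some }b\in\{\pm1\}\big]\le\nu(P).$$

PROOF. Set $f(g)=b$ if $g$ is constantly $b$ on some member of $\mathcal F$, and $f(g)=0$ if there is no such member. This is well defined because $\mathcal F$ is intersecting. Expand $f(g)=\sum_{S\subseteq\Sigma}\hat f(S)\prod_{\sigma\in S}g(\sigma)$. Since $f(-g)=-f(g)$, we have $\hat f(\emptyset)=0$, and Parseval's identity gives $\sum_S\hat f(S)^2\le1$. Form $\nu$ by placing mass $\hat f(S)^2$ on one element of each nonempty $S$, and any remaining mass anywhere.

If $P\cap g^{-1}(b)\in\mathcal F$, then $f(g')=b$ for every $g'$ that agrees with $g$ on $P$. Thus $\mathbb E[f\mid g|_P]=\pm1$ on the event in question, and its probability is at most
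$$\mathbb E\Big[\mathbb E[f\mid g|_P]^2\Big]=\sum_{S\subseteq P}\hat f(S)^2\le\nu(P).\qquad\square$$

### 3.3 The Test

Fix $k\ge2$, and take $r,s$ from Lemma 1 with $\delta=2^{-k(k-1)}/k^2$. A *test* consists of:

- a random probe $\pi$ and a uniformly random function $h:\{0,1\}^r\to\{0,1\}^k$;
- arrays $w_1,\dots,w_k$, drawn independently given $\pi$; and
- independent uniformly random functions $g_l:\Sigma_{w_l}\to\{\pm1\}$, for $l\in[k]$.

A random test is uniform on an explicit set of size polynomial in $|\varphi|$.

A *claim* is a pair $(w,K)$ with $K\subseteq\Sigma_w$, read as "the label of $w$ lies in $K$". An *answer* to a test is one of the $4^k$ tuples $(y,b_1,\dots,b_k)\in\{0,1\}^k\times\{\pm1\}^k$. It makes the $k$ claims
$$\big(w_l,\ \{\sigma\in\Sigma_{w_l}:h(\pi(\sigma))=y,\ g_l(\sigma)=b_l\}\big),\qquad l\in[k].$$
A set $\mathcal K$ of claims is *consistent* if $\mathcal F_w=\{K:(w,K)\in\mathcal K\}$ is intersecting for every $w$. It *passes* a test if it contains all the claims of some answer to that test.

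**THEOREM 2.** *If $\varphi$ is satisfiable, some consistent set of claims passes every test. If $\varphi$ is $\gamma$-far, every consistent set passes at most a $2^{1-k(k-1)}$ fraction of the tests.*

PROOF. A satisfying assignment gives each array $w$ a label $\sigma_w$. The set of all claims $(w,K)$ with $\sigma_w\in K$ is consistent. In any test, $\pi(\sigma_{w_l})$ is the same for all $l$. So this set passes with $y=h(\pi(\sigma_{w_1}))$ and $b_l=g_l(\sigma_{w_l})$.

Now let $\varphi$ be $\gamma$-far and let $\mathcal K$ be consistent. Applying Lemma 2 to each $\mathcal F_w$ gives a strategy $(\nu_w)$. Fix $\pi$, $h$ and $y$, and take $P=\{\sigma:h(\pi(\sigma))=y\}$ in that lemma. Over the choice of $(w_l,g_l)$, the probability that some $b_l$ puts the $l$-th claim in $\mathcal K$ is at most $\Pr[h(a)=y\mid\pi,h]$, where $a$ is the strategy's reply. These $k$ events are independent. A union bound over $y$ gives
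$$\Pr[\mathcal K\text{ passes}]\le\mathbb E_{\pi,h}\sum_y\Pr[h(a)=y\mid\pi,h]^k=\Pr[h(a_1)=\dots=h(a_k)],$$
where $a_1,\dots,a_k$ are independent replies to $\pi$, drawn independently of $h$. By Lemma 1, two of them coincide with probability at most $k^2\delta=2^{-k(k-1)}$. If they are distinct, their images under $h$ are all equal with probability $2^{-k(k-1)}$. □

## 4. AN ELEMENTARY DISPERSER

To widen the gap, we will run logarithmically many tests at once, using only polynomially many tuples of tests. This section constructs those tuples. We state the requirement and meet it by exhaustive search (Section 4.1), recall a sampler (Section 4.2), and use it to shrink the search space (Section 4.3).

### 4.1 Problem Formulation

Fix an integer $Z\ge2$.

**DEFINITION 1 (DISPERSER).** *Consider a map $D$ that sends each* row *$\rho\in[Z]^t$ to a list of $t$ strings in $\{0,1\}^m$. A set $A\subseteq\{0,1\}^m$* traps *$\rho$ if it contains every entry of $D(\rho)$. We call $D$ an $(\alpha,\eta)$-*disperser *of length $t$ on $m$ bits if each set of density at most $\alpha$ traps at most $Z^{\eta t}$ rows.*

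**LEMMA 3.** *For fixed $0<\eta\le1/2$, a $(1/(2Z),\eta)$-disperser of length $O(m)$ on $m$ bits can be found in time $2^{2^{O(m)}}$.*

PROOF. Let $t=\lceil m/\eta\rceil\ge2$ and $L=2^m\le Z^{\eta t}$. Choose all entries of $D$ independently and uniformly. A given set of density at most $1/(2Z)$ traps $L$ or more rows with probability at most $(Z^t(2Z)^{-t})^L\le4^{-L}$. There are at most $2^L$ such sets, so a suitable $D$ exists. We find one by checking every map against every set. □

### 4.2 A Sampler with a Short Seed

The next lemma is Trevisan's extractor [23] with the weak designs of Raz, Reingold and Vadhan [20]. We include its proof for the parameters we need. Put $d=8\lceil\log m\rceil$ and $m'=d^2$.

**LEMMA 4.** *Fix $\alpha>0$ and an integer $\lambda\ge1$. For large $m$, one can compute in time $2^{O(m)}$ a map $\Gamma:\{0,1\}^{\lambda m}\times\{0,1\}^{m'}\to\{0,1\}^m$ with the following property. For every $A\subseteq\{0,1\}^m$ of density at most $\alpha$, at most $2^{5m}$ strings $x$ satisfy $\Pr_z[\Gamma(x,z)\in A]>2\alpha$.*

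We call these strings $x$ *bad for $A$*.

PROOF. *The code.* Identify $\{0,1\}^{d/2}$ with the field of $2^{d/2}\ge m^4$ elements. Let $p_x$ be the polynomial whose coefficients are the bits of $x$. Define $f_x:\{0,1\}^d\to\{\pm1\}$ by $f_x(\xi,\zeta)=(-1)^{\langle p_x(\xi),\zeta\rangle}$. For $x\ne x'$,
$$\mathbb E[f_xf_{x'}]=\Pr_\xi[p_x(\xi)=p_{x'}(\xi)]\le\lambda/m^3 .$$
Suppose that $g:\{0,1\}^d\to[-1,1]$ has $\mathbb E[f_xg]\ge\alpha/m$ for $L$ strings $x$. Summing over these strings, Cauchy–Schwarz gives $(L\alpha/m)^2\le\mathbb E(\sum f_x)^2\le L+L^2\lambda/m^3$. Hence $L\le2m^2/\alpha^2$ for large $m$.

*The map.* Arrange the bits of $z$ in a $d\times d$ grid. Choose sets $S_1,\dots,S_m$ in turn, each with one cell from every row of the grid, so that
$$\sum_{i<j}2^{|S_i\cap S_j|}\le3m\quad\text{for all }j. \tag{2}$$
For a random $S_j$, each term has mean $(1+1/d)^d<3$. So a valid choice exists among the $d^d=2^{o(m)}$ candidates, and we try them all. Identifying bits with signs, put $\Gamma(x,z)=(f_x(z|_{S_1}),\dots,f_x(z|_{S_m}))$.

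*The count.* Let $x$ be bad for $A$. Start with uniform signs $b_1,\dots,b_m$ and replace them, from left to right, by the coordinates of $\Gamma(x,z)$. The probability of lying in $A$ rises by more than $\alpha$ in total, and so by more than $\alpha/m$ at some step $j$. The rise at that step equals
$$\mathbb E\Big[f_x(z|_{S_j})\cdot b_j\,\mathbf 1_A\big(f_x(z|_{S_1}),\dots,f_x(z|_{S_{j-1}}),b_j,\dots,b_m\big)\Big].$$
Fix $b_j,\dots,b_m$ and the bits of $z$ outside $S_j$ so that the expectation remains above $\alpha/m$. The factor $b_j\mathbf 1_A(\cdots)$ becomes a function $g$ of $z|_{S_j}$ with $\mathbb E[f_xg]>\alpha/m$.

Given $A$, this $g$ is determined by $j$, the fixed signs, and the truth table of each $f_x(z|_{S_i})$, $i<j$, as a function of the bits in $S_i\cap S_j$. By (2), at most $m2^m2^{3m}$ functions $g$ can arise. Each accounts for at most $2m^2/\alpha^2$ strings, which leaves at most $2^{5m}$ bad strings for large $m$. □

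### 4.3 Counting by the Last Bad Prefix

We cut each row into short blocks. Each block selects seeds through a small disperser, and $\Gamma$ applies those seeds to the entire preceding prefix. Few prefixes are bad, and after its last bad prefix a trapped row has few ways to continue.

**LEMMA 5.** *Fix $\alpha,\eta\in(0,1)$. For large $m$, a $(2\alpha,\eta)$-disperser of length $O(m')$ on $m'$ bits can be converted, in time $2^{O(m)}$, into an $(\alpha,2\eta)$-disperser of length $O(m)$ on $m$ bits.*

PROOF. Let the given disperser $D'$ have length $t'$, and put $R=Z^{t'}=2^{o(m)}$. Let $J$ be the least integer with $R^J\ge2^{6m/\eta}$, and put $t=Jt'=O(m)$. View a row $\rho\in[Z]^t$ as $J$ blocks $\rho_1,\dots,\rho_J\in[Z]^{t'}$. Its *prefixes* are $\rho_{<i}=(\rho_1,\dots,\rho_{i-1})$ for $i\in[J]$.

There are fewer than $R^J\le R\,2^{6m/\eta}$ prefixes altogether. We may therefore name them by distinct strings of $\lambda m$ bits, where $\lambda=\lceil7/\eta\rceil$. With $\Gamma$ from Lemma 4, let $D(\rho)$ list the $t$ strings
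$$\Gamma(\rho_{<i},z),\qquad i\in[J],\quad z\text{ an entry of }D'(\rho_i).$$

Let $A$ have density at most $\alpha$. If $A$ traps $\rho$, then for every $i$ the set $\{z:\Gamma(\rho_{<i},z)\in A\}$ traps $\rho_i$ under $D'$. If $\rho_{<i}$ is not bad for $A$, this set has density at most $2\alpha$, so the prefix leaves at most $R^\eta$ choices for $\rho_i$.

It follows that at most $R^{\eta J}$ trapped rows have no bad prefix. Any other trapped row is specified by its longest bad prefix (at most $2^{5m}$ choices), the next block ($R$ choices), and the later blocks (at most $R^\eta$ choices each). The number of trapped rows is thus at most
$$(1+2^{5m}R)\,R^{\eta J}\le2^{6m}R^{\eta J}\le R^{2\eta J}=Z^{2\eta t}.\qquad\square$$

**THEOREM 3.** *Fix $Z\ge2$ and $\eta\in(0,1)$. For large $m$, a $(1/(8Z),\eta)$-disperser of length $O(m)$ on $m$ bits can be computed deterministically in time $2^{O(m)}$.*

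PROOF. Apply Lemma 3, with $\eta/4$, on $(m')'=O((\log\log m)^2)$ bits. This takes time $2^{o(m)}$. Then apply Lemma 5 twice. □

## 5. HARDNESS FOR CA-WBM

We now combine the test with the disperser, using the conflict graph of Feige et al. [11].

**THEOREM 4.** *For every fixed $\epsilon>0$, CA-WBM has no $n^{1-\epsilon}$-approximation unless P = NP. This holds even with one user, unit weights and $\tau=0$.*

PROOF. Decreasing $\epsilon$ if necessary, assume that it is rational and less than 1. Put $\eta=\epsilon/3$, and fix $k$ so large that $Z=2^{k(k-1)-5}$ satisfies $Z^\eta\ge4^k$. Let $\varphi$ be an instance of the problem in Theorem 1. We may assume that it is large, since bounded instances can be solved directly.

Number the tests of Section 3.3 by $0,\dots,M-1$, and put $m=\lceil\log M\rceil=O(\log|\varphi|)$. Let a string in $\{0,1\}^m$ denote the test given by its value modulo $M$, so each test has at most two names. Take $D$ from Theorem 3, let $t$ be its length, and put $N=Z^t$. We build the following instance:

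- An item $v\in V$ is a row $\rho$ together with one answer to each of the $t$ tests in $D(\rho)$, such that the claims of these answers form a consistent set.
- Two distinct items form a pair in $C$ if they have the same row, or if their claims together are inconsistent.
- $U=\{u\}$, and $u$ is joined to every item by an edge of weight 1.
- $B(u)=|V|$, $B(v)=1$ for all $v\in V$, and $\tau(u)=0$.

Since $t=O(m)$, the construction takes polynomial time. Moreover,
$$n\le N4^{kt}+1\le2N^{1+\eta}.$$
A feasible solution is exactly a set of pairwise non-conflicting items, and its weight is its size.

Suppose that $\varphi$ is satisfiable. By Theorem 2, one consistent set passes every test. Taking all answers from this set gives one item for each row, with no conflicts. The optimum is at least $N$.

Suppose that $\varphi$ is $\gamma$-far, and consider a feasible solution. Consistency is a pairwise condition, so the union $\mathcal K$ of its claims is consistent. By Theorem 2, the names of the tests passed by $\mathcal K$ form a set $A$ of density at most $2\cdot2^{1-k(k-1)}=1/(8Z)$. The chosen items have distinct rows, all trapped by $A$. The optimum is at most $N^\eta$.

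In the satisfiable case, an $n^{1-\epsilon}$-approximation returns weight at least
$$\frac{N}{(2N^{1+\eta})^{1-\epsilon}}\ge\frac{N^{\epsilon-\eta}}2=\frac{N^{2\eta}}2>N^\eta,$$
because $N^\eta\ge4^{kt}>2$. It therefore distinguishes the two cases, and Theorem 1 gives P = NP. □

The feasible solutions above are the independent sets of the graph $(V,C)$. So the argument also reproves the Håstad–Zuckerman theorem for independent set.

## 6. RELATED WORK

Chen et al. [7] introduced CA-WBM and proved it NP-hard. The statement of Theorem 4 and the single-user encoding of independent sets come from [6]. That paper also studies two group-aware variants, which we do not treat. The connection between proof checking and independent sets is due to Feige et al. [11], and its amplification by dispersers to Zuckerman [24]. Bellare, Goldreich and Sudan [4] introduced the long code and studied amortised free bit complexity, which compares the number of answers with the error.

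Håstad [13] showed that this complexity can be made arbitrarily small. Our test follows his layout, in which one projection is checked against several independent long codes using random functions and side conditions. Samorodnitsky and Trevisan [21] and Håstad and Wigderson [16] simplified the proof, and Håstad and Khot [15] gave query-efficient tests with perfect completeness. Theorem 2 does not improve on their parameters and says nothing about query complexity. Decoding by squared Fourier coefficients is Håstad's technique [14], and intersecting families are central to the reduction of Dinur and Safra [8]. To our knowledge, the analysis through Lemma 2, which needs no noise and no bound on the size of the Fourier sets, is new. Lemma 1 is a version of the repetition argument in [12], phrased through the collision probability, as in Dinur and Steurer [9].

Zuckerman [25] constructed dispersers of linear degree with stronger guarantees than Theorem 3, which covers only constant parameters and allows time polynomial in the size of the whole table. Lemma 3 is the standard probabilistic argument, and Lemma 4 is due to [23, 20], building on Nisan and Wigderson [17]. Using a later block to seed an extractor on earlier ones goes back to Nisan and Zuckerman [18]. Trying every cut point is an idea of Ta-Shma [22], whose composition is the closest precedent for Lemma 5. We are not aware of an earlier use of these ideas to reach linear degree without additive combinatorics.

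Simplifying the PCP theorem itself is a separate line of work, recently advanced by Amireddy et al. [1].

## 7. CONCLUSIONS

We derived the $n^{1-\epsilon}$-inapproximability of CA-WBM, assuming P ≠ NP, directly from the basic PCP theorem. Two observations shorten the established proof. An intersecting family can be replaced by one random label, which reduces the soundness of the test to a collision count. Classifying rows by their last bad prefix then yields the required disperser from a classical sampler and a small exhaustive search.

## 8. REFERENCES

[1] P. Amireddy, A. R. Behera, S. Srinivasan, M. Sudan, and S. V. Willumsgaard. A simple algebraic proof of the PCP theorem. arXiv:2608.17429, 2026.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3), 1998.

[3] S. Arora and S. Safra. Probabilistic checking of proofs: A new characterization of NP. *J. ACM*, 45(1), 1998.

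[4] M. Bellare, O. Goldreich, and M. Sudan. Free bits, PCPs, and nonapproximability—towards tight results. *SIAM J. Comput.*, 27(3), 1998.

[5] J. Bourgain, N. Katz, and T. Tao. A sum-product estimate in finite fields, and applications. *Geom. Funct. Anal.*, 14(1), 2004.

[6] C. Chen, S. Chester, V. Srinivasan, K. Wu, and A. Thomo. Group-aware weighted bipartite B-matching. In *Proc. CIKM*, 2016.

[7] C. Chen, L. Zheng, V. Srinivasan, A. Thomo, K. Wu, and A. Sukow. Conflict-aware weighted bipartite B-matching and its application to e-commerce. *TKDE*, 28(6), 2016.

[8] I. Dinur and S. Safra. On the hardness of approximating minimum vertex cover. *Ann. of Math.*, 162(1), 2005.

[9] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *Proc. STOC*, 2014.

[10] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45(4), 1998.

[11] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *J. ACM*, 43(2), 1996.

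[12] U. Feige and J. Kilian. Two-prover protocols—low error at affordable rates. *SIAM J. Comput.*, 30(1), 2000.

[13] J. Håstad. Clique is hard to approximate within $n^{1-\epsilon}$. *Acta Math.*, 182(1), 1999.

[14] J. Håstad. Some optimal inapproximability results. *J. ACM*, 48(4), 2001.

[15] J. Håstad and S. Khot. Query efficient PCPs with perfect completeness. *Theory Comput.*, 1, 2005.

[16] J. Håstad and A. Wigderson. Simple analysis of graph tests for linearity and PCP. *Random Struct. Algorithms*, 22(2), 2003.

[17] N. Nisan and A. Wigderson. Hardness vs randomness. *JCSS*, 49(2), 1994.

[18] N. Nisan and D. Zuckerman. Randomness is linear in space. *JCSS*, 52(1), 1996.

[19] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27(3), 1998.

[20] R. Raz, O. Reingold, and S. Vadhan. Extracting all the randomness and reducing the error in Trevisan's extractors. *JCSS*, 65(1), 2002.

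[21] A. Samorodnitsky and L. Trevisan. A PCP characterization of NP with optimal amortized query complexity. In *Proc. STOC*, 2000.

[22] A. Ta-Shma. On extracting randomness from weak random sources. In *Proc. STOC*, 1996.

[23] L. Trevisan. Extractors and pseudorandom generators. *J. ACM*, 48(4), 2001.

[24] D. Zuckerman. On unapproximable versions of NP-complete problems. *SIAM J. Comput.*, 25(6), 1996.

[25] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory Comput.*, 3, 2007.
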